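\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\size}{\mathit{size}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\cost}{\mathit{cost}}

\title{Approximately Minimal Rewritings with Parameterised Macros:\\
A Logarithmic Ratio for Linear Macros over Any Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rewritings of finite term languages by nested macros that take parameters. As in the Web Ontology Language (OWL), symbols may be ordered, unordered, or mixed, and their arity is unbounded. For \emph{linear} macros, which use each parameter at most once, we give a polynomial-time algorithm that finds a rewriting of size $O(g\log(2+N/g))$, where $N$ is the size of the input and $g$ that of a smallest linear rewriting. The constant does not depend on the alphabet. The previous guarantee required ordered symbols and grew with their maximal arity. We obtain the same ratio for linear macros with a fixed number $k\geq 1$ of parameters. In contrast, if these $k$ parameters may be copied, then approximation within $N^{k/(k+3)-\varepsilon}$ is NP-hard. This holds already for $k=1$, and for terms built from one unordered symbol and arbitrarily many unary symbols and constants.
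\end{abstract}

\section{Introduction}

Much of the repetition in a knowledge base is inexact. Axioms follow a common pattern and differ in a few places. Ontology engineers record such patterns as templates, that is, as macros with parameters \citep{ottr}.

\citet{kgps} propose to judge a feature of a macro mechanism by its effect on the problem of finding a smallest rewriting. For macros without parameters and alphabets without unary symbols, they solve this problem in polynomial time. Their framework applies to OWL because it admits symbols with any number of unordered arguments. They name parameters as a feature that remains to be analysed.

Consider the language $\{\sqcap(a,b,c,d),\ \sqcap(b,c,d,e),\ \sqcap(c,d,e,f)\}$, where $\sqcap$ is unordered. No complex subterm occurs twice, so a macro without parameters has nothing to capture. With $m(z_1,z_2)\mapsto\sqcap(c,d,z_1,z_2)$, the language becomes $\{m(a,b),\ m(b,e),\ m(e,f)\}$. This macro is \emph{linear}: no parameter occurs twice in its body. A macro such as $m'(z)\mapsto\sqcap(r(z),s(z))$ \emph{copies} its parameter.

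Over unary symbols, linear macros are essentially grammars for strings. Smallest grammars are NP-hard to find, and the classical approximation ratio is logarithmic \citep{charikar,rytter}. \citet{jl} extend this ratio to ordered trees at the price of a factor $r$, the maximal arity, and of a second such factor if parameters count towards the size. These factors matter for OWL: Kindermann et al.\ report an axiom with 385 arguments. Moreover, a macro can fix an arbitrary part of the arguments of an unordered symbol, so a single term offers exponentially many candidates.

We show that neither arity nor lack of order is an obstacle for linear macros, and that copying is. Let $N$ be the size of the input and $g$ the optimum for the mechanism in question.
\begin{itemize}
\item For linear macros over any alphabet, a rewriting of size $O(g\log(2+N/g))$ can be found in polynomial time (Theorem~\ref{thm:main}). This removes the dependence on $r$ for ordered trees as well.
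\item For every fixed $k\geq1$, the same holds for linear macros with at most $k$ parameters (Theorem~\ref{thm:bounded}).
\item If these $k$ parameters may be copied and an unordered symbol is available, then the ratio $N^{k/(k+3)-\varepsilon}$ is NP-hard to achieve (Theorem~\ref{thm:hard}).
\end{itemize}

The algorithm splits the input into paths, which can be compressed as strings, and the wide nodes on these paths. The main observation is that a small rewriting forces the argument lists of those nodes to lie on a short tour, with distance measured by the number of differing arguments. Such a tour is easy to approximate, and halving it repeatedly produces the macros.

\section{Preliminaries}

We use the terms of \citet{kgps}. Logarithms are binary, and the alphabet is part of the input.

\begin{definition}[Terms, Sorts, Languages]
An alphabet $\Sigma$ consists of \emph{ordered}, \emph{unordered}, and \emph{mixed} symbols. A \emph{term} $f(t_1,\dots,t_r)$ is a tree with root label $f$ and one labelled edge to each \emph{argument} $t_i$. The edge labels are $1,\dots,r$ if $f$ is ordered, and all equal to $*$ if $f$ is unordered. If $f$ is mixed, a fixed number of initial edges are numbered and the others are labelled $*$. Only ordered symbols prescribe $r$. Terms are \emph{equal} if they are isomorphic as labelled trees.

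The \emph{sort} of the term is $(f,r)$, and $r$ is its \emph{arity}. A \emph{language} is a finite non-empty set of terms. The \emph{size} of a term or language is its total number of nodes.
\end{definition}

In OWL, \textit{SubClassOf} is ordered, \textit{ObjectIntersectionOf} is unordered, and \textit{DisjointUnion} is mixed. Equality is purely syntactic: nested occurrences of a symbol are not flattened, and repeated arguments are not merged.

For an input language $\LL$, let $N=\size(\LL)$ and let $V$ be the set of its distinct subterms. A term $v\in V$ is a \emph{parent} of each of its arguments. Put
\[
n=\sum_{v\in V}\bigl(1+\text{arity of }v\bigr)\leq 2N .
\]
The set $V$ can be computed in polynomial time by the usual bottom-up test for tree isomorphism. Our bounds are stated with the function
\[
\Lambda(a,b)=a\log(2+b/a).
\]
It is increasing in both arguments. As it is concave and homogeneous,
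\begin{equation}\label{eq:concave}
\textstyle\sum_i\Lambda(a_i,b_i)\leq\Lambda\bigl(\sum_i a_i,\sum_i b_i\bigr).
\end{equation}

\section{Macros and Encodings}

\subsection{Macros with Parameters}

\begin{definition}[Macro Definition, Expansion, Encoding]
Let $M$ be a finite set of ordered symbols disjoint from $\Sigma$. A set $\MM$ of \emph{macro definitions} contains one rule $m(z_1,\dots,z_k)\mapsto t$ for each $m\in M$. Here $k\geq0$ is the arity of $m$, and the \emph{body} $t$ is a term over $\Sigma\cup M$ and the variables $z_1,\dots,z_k$, called \emph{parameters}. We require that no macro uses itself, directly or indirectly.

The \emph{expansion} $\MM^*(s)$ of a term $s$ is obtained by exhaustively replacing each $m(s_1,\dots,s_k)$ with the body of $m$, in which $s_i$ is substituted for $z_i$. An \emph{encoding} of $\LL$ is a pair $(\LL_M,\MM)$, where $\LL_M$ is a set of variable-free terms over $\Sigma\cup M$ with $\MM^*(\LL_M)=\LL$.

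An encoding is \emph{linear} if no body contains a parameter twice. It is \emph{$k$-bounded} if every macro has at most $k$ parameters.
\end{definition}

\begin{definition}[Size and Weight]
The \emph{size} of an encoding is the number of nodes in $\LL_M$ and on both sides of all definitions. Its \emph{weight} is the number of non-variable nodes in $\LL_M$ and in all bodies.
\end{definition}

Size extends the measure of Kindermann et al. Weight is the measure of Je\.z and Lohrey, and it never exceeds size. We call variable-free terms over $\Sigma$ \emph{ground}.

\begin{lemma}[Origins]\label{lem:origin}
Let $(\LL_M,\MM)$ be any encoding of $\LL$. Every $v\in V$ has the form $\MM^*(s)\sigma$, where $\sigma$ is a substitution and $s$ is a subterm of $\LL_M$ or of a body, with its root symbol in $\Sigma$. We call $s$ an \emph{origin} of $v$.
\end{lemma}

\begin{proof}
Use induction on the order of the definitions and on terms. A non-variable subterm of $\MM^*(f(s_1,\dots,s_r))$ with $f\in\Sigma$ is the whole term or lies in some $\MM^*(s_i)$. A non-variable subterm of $\MM^*(m(s_1,\dots,s_k))$ lies in some $\MM^*(s_i)$ or is an instance of a non-variable subterm of the expanded body of $m$.
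\end{proof}

Without parameters, distinct subterms have distinct origins, so every encoding has size at least $n/2$. One macro per subterm gives size at most $3n$. Thus $n$ is, up to a constant factor, the optimum for macros without parameters.

\subsection{Computational Problems}

We consider three mechanisms. In the last two, $k\geq1$ is fixed.

\begin{problem}[Linear Macros]\label{prob:linear}
Given $\LL$, find a linear encoding of least size.
\end{problem}

\begin{problem}[Linear Macros with $k$ Parameters]\label{prob:bounded}
Given $\LL$, find a linear $k$-bounded encoding of least size.
\end{problem}

\begin{problem}[Copying Macros with $k$ Parameters]\label{prob:copy}
Given $\LL$, find a $k$-bounded encoding of least size.
\end{problem}

\begin{example}\label{ex:windows}
Let $\LL$ consist of the $r$ terms $t_i=\sqcap(a_{i+1},\dots,a_{i+r})$, $0\leq i<r$, over distinct constants. In a linear $k$-bounded encoding with $k<r$, an origin of $t_i$ has at least $r-k$ variable-free arguments. It therefore serves at most $k+1$ of the terms, and the encoding has size $\Omega(r^2/k)$.

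Without the bound, size $O(r\log r)$ suffices. Any $j$ consecutive terms share all but $j-1$ of their arguments. Halve the sequence recursively, and define the shared part of each half by one call to the macro for the enclosing interval.
\end{example}

\section{Properties of Linear Encodings}\label{sec:properties}

Throughout this section, we assume that $\LL$ has a linear encoding of weight at most $g$. We first extract a structure from this encoding. We then compute a similar structure from $\LL$ alone.

\begin{definition}[Frames, Letters, Distance]
A \emph{frame} is an expression $f(s_1,\dots,s_r)$ with $f\in\Sigma$ in which each $s_i$ is a ground term or a hole $\square$. It is \emph{blank} if all $s_i$ are holes. A \emph{fill} replaces one hole with a ground term.

A \emph{letter} is a frame with exactly one hole. For a word $w=F_1\cdots F_h$ of letters, $w[t]$ is the term obtained by putting $t$ into the hole of $F_h$, the result into the hole of $F_{h-1}$, and so on.

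We identify a frame of a given sort with its multiset of pairs (edge label, ground argument). The \emph{distance} between two frames of the same sort is the size of the symmetric difference of these multisets.
\end{definition}

The distance is a metric, and a fill moves a frame by distance 1. Every submultiset of a frame is again a frame of the same sort.

The next lemma adapts the skeleton construction of \citet{lms}. We count the fills that produce the frames instead of the sizes of the frames, which keeps the arity out of the bound.

\begin{lemma}[Spines]\label{lem:spines}
There are a set $Y\supseteq\LL$ of at most $g$ ground terms, a set $\FF$ of frames, and a representation $y=w_y[F_y]$ of each $y\in Y$, such that:
\begin{enumerate}
\item[(a)] $F_y$ is a frame of $\FF$ without holes, all letters of $w_y$ are in $\FF$, and all ground arguments of frames of $\FF$ are in $Y$;
\item[(b)] $\FF$ is generated from at most $g$ blank frames by at most $g$ fills, each applied to an earlier frame;
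\item[(c)] the words $w_y$ are generated from single letters and the empty word by at most $3g$ concatenations, each applied to two earlier words.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{closed skeleton} is an expression $w[F]$, where $F$ has no holes. An \emph{open skeleton} is either a leaf $w[z]$, where $z$ is a variable, or an expression $w[F(S_1,\dots,S_p)]$, where $F$ has $p\geq2$ holes and these are occupied by open skeletons $S_i$.

For each subterm $s$ of the encoding, we build a skeleton that denotes $\MM^*(s)$. We work bottom-up and treat the body of a macro before its calls. By linearity, no variable occurs twice in a skeleton. A variable is represented by a leaf with the empty word.

Let $s=\varphi(s_1,\dots,s_r)$. We start from a skeleton for $\varphi(z_1,\dots,z_r)$ with fresh variables. If $\varphi$ is a macro, this is the skeleton of its body. If $\varphi\in\Sigma$, it is given by the blank frame, which is read as a one-letter word if $r=1$. We then substitute the arguments one at a time. If $z_i$ does not occur, nothing is done. If $s_i$ is a variable, we rename $z_i$.

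Otherwise, let $w[z_i]$ be the leaf and $w'[E]$ the skeleton of $s_i$. We replace the leaf with $ww'[E]$, using one concatenation. The result is a skeleton unless $w'[E]$ is closed and the leaf has a parent $w_0[F(\dots)]$. In that case, we add the ground term $ww'[E]$ to $Y$, with this representation, and fill the corresponding hole of $F$ with it. If the new frame $F'$ has just one hole, occupied by $w_1[E_1]$, we replace the parent with $w_0F'w_1[E_1]$. This takes two more concatenations.

Finally, we add the terms of $\LL$ to $Y$, represented by the closed skeletons of the terms in $\LL_M$. Let $\FF$ consist of all frames that have appeared. Each non-variable node of the encoding is used at most once as an argument or as a root in $\LL_M$. It thus accounts for at most one member of $Y$, one fill, and three concatenations. It also introduces at most one blank frame.
\end{proof}

The \emph{spine} of $y\in Y$ consists of the terms $w[F_y]$ for the suffixes $w$ of $w_y$. By (a), every other subterm of $y$ lies in a smaller member of $Y$. By induction, every $v\in V$ lies on some spine. In particular, at most one argument position of $v$ holds a term outside $Y$.

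We do not know $Y$, but this last property is a vertex cover condition. We can therefore approximate it by the usual matching argument.

\begin{lemma}[Cut Set]\label{lem:cut}
From $\LL$ alone, one can compute in polynomial time a set $X$ with $\LL\subseteq X\subseteq V$ and $|X|\leq4g$ such that
\begin{enumerate}
\item[(a)] each $v\in V$ has at most one argument position holding a term outside $X$, and
\item[(b)] each $v\in V\setminus X$ has exactly one parent.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X_0=\LL$. While some $v$ has two argument positions holding terms outside $X_0$, add the terms at these two positions. Each step adds a new member of $Y$. Since $\LL\subseteq Y$, we end with $|X_0|\leq2g$, and $X_0$ satisfies (a).

Every term in $V\setminus X_0$ has a parent. By (a), their numbers of parents sum to at most $|V|$. Hence at most $|X_0|$ of them have more than one parent. Adding these to $X_0$ gives $X$.
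\end{proof}

\begin{definition}[Chains]
For $v\in V$, let $\fr(v)$ be the frame obtained from $v$ by replacing its argument outside $X$, if there is one, with a hole. Let $\Phi=\{\fr(v)\mid v\in V\}$.

The \emph{chain} of $x\in X$ is the sequence $x=v_0,v_1,\dots,v_h$ in which $v_{i+1}$ is the argument of $v_i$ outside $X$, and all arguments of $v_h$ are in $X$. We put $W_x=\fr(v_0)\cdots\fr(v_{h-1})$ and $E_x=\fr(v_h)$, so that $x=W_x[E_x]$.
\end{definition}

By Lemma~\ref{lem:cut}, the chains partition $V$. The words $W_x$ therefore have total length at most $n$. Chains need not follow spines, but they depart from them only $O(g)$ times.

\begin{lemma}[Chains Are Close to Spines]\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] The words $W_x$ can be split into at most $10g$ pieces in total, each of which is a single letter or a factor of some $w_y$.
\item[(b)] All but at most $5g$ frames of $\Phi$ belong to $\FF$. Each of the others is within distance $2$ of a frame of $\FF$. In particular, $|\Phi|\leq7g$.
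\end{enumerate}
\end{lemma}

\begin{proof}
Split the chains immediately before every member of $Y$. This gives at most $|X|+|Y|\leq5g$ segments. Let $u_0,\dots,u_p$ be one of them, so that $u_1,\dots,u_p\notin X\cup Y$. Choose a spine through $u_0$, and write $u_0=w[F_y]$ with $w$ a suffix of $w_y$.

Suppose $p\geq1$. The argument $u_1$ of $u_0$ is not in $Y$, so it is not a ground argument of a frame of $\FF$. Hence $w$ is non-empty and $u_1$ occupies the hole of its first letter. As $u_1\notin X$, this letter is $\fr(u_0)$. Also, $u_1$ is the next term on the same spine. Repeating the argument shows that $\fr(u_0)\cdots\fr(u_{p-1})$ is a factor of $w_y$.

Only $\fr(u_p)$ remains, which proves (a). Since $u_p$ lies on a spine, it is obtained from a frame of $\FF$ by at most one fill. It is also obtained from $\fr(u_p)$ by at most one fill. This proves (b).
\end{proof}

\section{Algorithms for Linear Encodings}\label{sec:algorithms}

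\subsection{Polynomial Time Approximation for Problem~\ref{prob:linear}}

Our encoding has three kinds of macros. Each $x\in X$ gets a macro $m_x$ without parameters. \emph{Frame macros} expand to frames and have one parameter for each hole. \emph{Word macros} have one parameter and expand to words of letters.

Writing out all frames of $\Phi$ could cost $g$ times the maximal arity. We avoid this by arranging the frames so that the halving of Example~\ref{ex:windows} applies.

\begin{lemma}[Macros for Frames]\label{lem:frames}
Using the symbols $m_x$, one can construct in polynomial time linear definitions of total size $O(\Lambda(g,n))$ that provide a macro for every frame of $\Phi$.
\end{lemma}

\begin{proof}
All ground arguments of frames of $\Phi$ are in $X$. Frames of arity at most 1 are defined directly, at total cost $O(g)$. For each sort $s$ of arity $r_s\geq2$ that occurs in $\Phi$, let $q_s$ be the number of frames of $\Phi$ of that sort. Note that $\sum_s q_sr_s\leq n$.

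\emph{Ordering the frames.} Compute a minimum spanning tree on these $q_s$ frames and the blank frame $F_0$. List its vertices in preorder as $F_0,F_1,\dots,F_{q_s}$, and let $\ell_s$ be the sum of the distances between consecutive frames. The frames are distinct and $F_1$ has at most one hole, so $\ell_s\geq\max(q_s,r_s-1)$.

By Lemmas~\ref{lem:spines}(b) and~\ref{lem:compare}(b), there is a graph on $\FF\cup\Phi$ of total length at most $g+2\cdot5g$ that connects every frame of $\Phi$ to the blank frame of its sort. In a metric, a minimum spanning tree on a set is at most twice as long as any connected graph containing that set. The preorder path is at most twice as long as the tree. Therefore
\[
\textstyle\sum_s\ell_s\leq44g .
\]

\emph{Defining the macros.} Fix a sort and omit the index $s$. Halve $\{1,\dots,q\}$ recursively into a binary tree of intervals, of depth $\lceil\log q\rceil$. For an interval $J$, let $C_J=\bigcap_{i\in J}F_i$, and let $\ell(J)$ be the sum of the distances between consecutive frames within $J$. An element of the first frame of $J$ is missing from $C_J$ only if it is removed in some step within $J$; this also holds when multiplicities are counted. So $C_J$ has
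\[
h_J\leq\min(r,\,1+\ell(J))
\]
holes. We introduce a macro $m_J$ for $C_J$. For the root interval, it is defined directly, in size $O(r)$.

If $J'$ is a child of $J$, then $C_J\subseteq C_{J'}$, and the body of $m_{J'}$ is a single call to $m_J$. For each pair $(e,x)$ in $C_{J'}\setminus C_J$, the call passes $m_x$ to a separate hole with edge label $e$. The remaining holes receive the parameters of $m_{J'}$. This definition is linear and has size $O(1+h_J)$. The singleton intervals give the required macros.

\emph{Size.} The intervals at depth $i$ are disjoint and number at most $2^i$. The definitions for their children thus have total size $O(2^i+\min(2^ir,\ell))$. The terms $2^i$ sum to $O(q)=O(\ell)$. The minima sum to at most $2\ell$ over the depths with $2^ir\leq\ell$, and there are $O(\log(2+qr/\ell))$ further depths. So the sort costs $O(\Lambda(\ell,qr))$. Summing over the sorts with \eqref{eq:concave} gives $O(\Lambda(g,n))$.
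\end{proof}

It remains to compress the words $W_x$. Lemma~\ref{lem:compare} builds them from \emph{factors} of words that have a small grammar. Extracting these factors and then invoking a logarithmic approximation for grammars would give a bound with two logarithms. A direct analysis needs only one.

\begin{lemma}[Macros for Words]\label{lem:words}
Using macros for the letters of $\Phi$, one can construct in polynomial time word macros, each defined as a composition of earlier macros, and for every $x\in X$ a sequence of macros that spells $W_x$. The definitions and sequences have total size $O(\Lambda(g,n))$.
\end{lemma}

The proof is given in Appendix~\ref{app:words}.

\begin{theorem}\label{thm:main}
Let $\LL$ be a language over any alphabet, and let $g$ be the least weight of a linear encoding of $\LL$. A linear encoding of size $O(g\log(2+n/g))$ can be constructed in time polynomial in $N$. The implied constant is absolute.
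\end{theorem}

\begin{proof}
The algorithm has four steps.
\begin{enumerate}
\item Compute $X$ and its chains (Lemma~\ref{lem:cut}).
\item Define the frame macros (Lemma~\ref{lem:frames}).
\item Define the word macros (Lemma~\ref{lem:words}).
\item Define each $m_x$ by applying the sequence for $W_x$ to the macro for $E_x$, and put $\LL_M=\{m_x\mid x\in\LL\}$.
\end{enumerate}
The bounds on size and time follow from the three lemmas.

There is no cycle among the frame and word macros alone. If $m_x$ uses $m_{x'}$ through such macros, then $x'$ is a ground argument of a frame on the chain of $x$, and hence a proper subterm of $x$. So the definitions are acyclic. By induction on the size of $x$, the macro $m_x$ expands to $W_x[E_x]=x$.
\end{proof}

The theorem compares the size of the output with the least \emph{weight}. Since $\Lambda$ is increasing, it gives a logarithmic ratio under both measures. It also bounds the ratio in terms of the benefit of parameters. If linear parameters improve on the optimum without parameters by a factor $\rho\geq2$, then the algorithm improves on it by a factor $\Omega(\rho/\log\rho)$.

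\subsection{Polynomial Time Approximation for Problem~\ref{prob:bounded}}

Only frame macros can have more than one parameter, so only Step~2 has to change.

\begin{theorem}\label{thm:bounded}
Let $k\geq1$, let $\LL$ be a language over any alphabet, and let $g$ be the least size of a linear $k$-bounded encoding of $\LL$. A linear $k$-bounded encoding of size $O(kg+g\log(2+n/g))$ can be constructed in time $N^{O(k)}$.
\end{theorem}

\begin{proof}
Fix an optimal encoding. Its weight is at most $g$, so Section~\ref{sec:properties} and Lemma~\ref{lem:words} apply. Frames of $\Phi$ of arity at most $k$ are defined directly, at total cost $O(kg)$.

Consider a sort $s$ of arity $r_s>k$ with $q_s\geq1$ frames in $\Phi$. A \emph{candidate} is a frame with exactly $k$ holes that is contained in one of these frames. It \emph{covers} the frames that contain it. There are at most $q_sr_s^k$ candidates. Let $c_s$ be the number of nodes of sort $s$ in the optimal encoding. Counting their children gives $\sum_s c_sr_s\leq g$.

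We claim that $c_s$ candidates cover all $q_s$ frames. By Lemma~\ref{lem:origin}, it suffices to find one candidate for each origin of sort $s$. By linearity, at most $k$ arguments of an origin contain variables. Replace these with holes and expand the others, obtaining a frame $C$. Every $v$ with this origin contains $C$. There are two cases.
\begin{itemize}
\item All ground arguments of $C$ are in $X$. Then $C\subseteq\fr(v)$ for all these $v$, and any candidate contained in $C$ will do.
\item Some ground argument of $C$ is outside $X$. It has only one parent, so there is only one such $v$. Any candidate contained in $\fr(v)$ will do, and one exists because $k\geq1$.
\end{itemize}

Now select candidates greedily. Each choice covers at least a fraction $1/c_s$ of the uncovered frames. After $O(\Lambda(c_s,q_s))$ choices at most $c_s$ frames remain, and $c_s$ further choices cover them. Define each selected candidate directly, in size $O(r_s)$. By \eqref{eq:concave}, this costs
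\[
\textstyle O\bigl(\sum_s\Lambda(c_sr_s,q_sr_s)\bigr)=O(\Lambda(g,n)).
\]
Finally, define each frame by one call to a candidate that covers it, in size $O(k)$. The other steps, and the proof of correctness, are those of Theorem~\ref{thm:main}.
\end{proof}

\section{Hardness of Encodings with Copying}\label{sec:hard}

We turn to Problem~\ref{prob:copy}. Our terms use one unordered symbol $\sqcap$, unary symbols, and constants. This is the syntax of $\mathcal{EL}$ class expressions if each $\exists r$ is read as a unary symbol. A \emph{tag} $\tau$ is a private supply of unary symbols $\tau_1,\tau_2,\dots$, and we write
\[
\langle t_1,\dots,t_r\rangle_\tau=\sqcap(\tau_1(t_1),\dots,\tau_r(t_r)).
\]
Two such tuples with the same tag are equal exactly if they are equal componentwise.

The source of hardness is that two different macros can agree on any prescribed set of constants.

\begin{lemma}[Ambiguous Macros]\label{lem:gadget}
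Let $A$ be a set of $2^h$ constants, where $h\geq1$, and let $\tau$ be a tag. There are terms $P(z)$ and $Q(z)$ over $\sqcap$, $\tau_1$, $\tau_2$, $A$, and the variable $z$ such that:
\begin{enumerate}
\item[(a)] for every constant $a$, we have $P(a)=Q(a)$ if and only if $a\in A$;
\item[(b)] $P$ and $Q$ have the same multiset of leaves, all leaves are at depth $3h$, and every subterm other than a leaf contains $\tau_1$ or $\tau_2$;
\item[(c)] $P$ and $Q$ have size $\Theta(4^h)$ and can be defined by one-parameter macros of total size $O(2^h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a singleton $\{a\}$, take $P=z$ and $Q=a$. These terms satisfy (a). For a larger set, let $P_1,Q_1$ and $P_2,Q_2$ be the terms for its two halves, and put
\[
P=\sqcap\bigl(\langle P_1,P_2\rangle_\tau,\langle Q_1,Q_2\rangle_\tau\bigr),\qquad
Q=\sqcap\bigl(\langle P_1,Q_2\rangle_\tau,\langle Q_1,P_2\rangle_\tau\bigr).
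\]
The arguments of $P(a)$ and $Q(a)$ match in the written order exactly if $P_2(a)=Q_2(a)$. They match crosswise exactly if $P_1(a)=Q_1(a)$. This proves (a). Part (b) and the size of the terms follow directly from the recursion. Two macros of constant size for each step of the recursion give (c).
\end{proof}

We use the following theorem of \citet{fk}, as derandomised by \citet{zuckerman}. For every $\zeta>0$, it is NP-hard to distinguish graphs on $p$ vertices that can be coloured with at most $p^\zeta$ colours from those whose independent sets all have at most $p^\zeta$ vertices.

\begin{theorem}\label{thm:hard}
Fix integers $1\leq k\leq K$ and $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a $K$-bounded encoding whose size is within a factor $N^{k/(k+3)-\varepsilon}$ of the least size of a $k$-bounded encoding. This holds even if the input is a single term over one unordered symbol and arbitrarily many unary symbols and constants.
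\end{theorem}

\begin{proof}
Fix a large integer $R$ and a small $\zeta>0$. Let $H$ be a graph on $[p]=\{1,\dots,p\}$, and put $q=p^R$. Implied constants may depend on $k$, $K$, and $R$.

\emph{Construction.} Take a constant $a_{i,v}$ for every $i\in[k]$ and $v\in[p]^R$. A \emph{row} is a tuple $\mathbf v=(v_1,\dots,v_k)$ with all $v_i\in[p]^R$. A \emph{column} is a tuple
\[
j=(i,\rho,w,e)\in[k]\times[R]\times[p]\times[K+1].
\]
For this column, let $A_j$ contain the constants $a_{i,v}$ for which the vertex $v(\rho)$ is neither equal nor adjacent to $w$. Pad $A_j$ with new constants to size $2^h$, where $q<2^h\leq2q$. Let $P_j,Q_j$ be the terms of Lemma~\ref{lem:gadget} for $A_j$, with a separate tag for each column. Define
\[
c_{\mathbf v,j}=\begin{cases}Q_j(a_{i,v_i})&\text{if }v_i(\rho)=w,\\ P_j(a_{i,v_i})&\text{otherwise.}\end{cases}
\]
Take $q$ further tags. For each such tag $\beta$ and each row $\mathbf v$, the \emph{record} $B_{\beta,\mathbf v}$ is the tuple with tag $\beta$ whose components are the terms $c_{\mathbf v,j}$, one for each column.

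Let $t_{\mathbf v}$ be $\sqcap$ applied to the $q$ records of row $\mathbf v$. For $0\leq i<k$, let $t_{(v_1,\dots,v_i)}$ be $\sqcap$ applied to the $q$ terms $t_{(v_1,\dots,v_i,v)}$. The input is $\LL=\{t_{()}\}$. It can be built in polynomial time and has size
\[
N=\Theta(q^{k+1}\cdot p\cdot q^2)=\Theta(q^{k+3+1/R}).
\]

\emph{A colouring gives a small encoding.} Let $\kappa$ be a colouring of $H$ with at most $p^\zeta$ colours, extended to tuples componentwise. Then
\[
c_{\mathbf v,j}=\begin{cases}Q_j(a_{i,v_i})&\text{if }\kappa(v_i(\rho))=\kappa(w),\\ P_j(a_{i,v_i})&\text{otherwise.}\end{cases}
\]
Indeed, this agrees with the definition when $v_i(\rho)$ is equal or adjacent to $w$. In the remaining case, the two alternatives are equal by Lemma~\ref{lem:gadget}(a).

So $t_{\mathbf v}$ is the expansion of $m_{\kappa(\mathbf v)}(a_{1,v_1},\dots,a_{k,v_k})$, for a macro that depends only on $\kappa(\mathbf v)$. Its body calls the macros for $P_j$ and $Q_j$ and has size $O(qp)$. For $i<k$, introduce a macro $m_{\kappa(v_1,\dots,v_i)}(z_1,\dots,z_i)$ whose body applies $\sqcap$ to the $q$ calls
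\[
m_{\kappa(v_1,\dots,v_i,v)}(z_1,\dots,z_i,a_{i+1,v}).
\]
The macro for $i=0$ expands to the input term. There are $O(q^{\zeta k})$ macros indexed by colours, and those for the $P_j$ and $Q_j$ have total size $O(qp)$. We obtain a $k$-bounded encoding of size $O(q^{1+\zeta k+1/R})$.

\emph{Small independent sets force large encodings.} Suppose that all independent sets of $H$ have at most $p^\zeta$ vertices, and consider any $K$-bounded encoding. Let $u$ be the expansion of an origin of a record. It has root $\sqcap$ and at most $K$ distinct variables. We show that only $O(q^{\zeta k})$ records are instances of $u$.

The arguments of a record are distinct, and there are more than $K$ of them. So some argument of $u$ is not a variable, and its root symbol determines the tag $\beta$. Let $S$ be the set of rows $\mathbf v$ with $u\sigma_{\mathbf v}=B_{\beta,\mathbf v}$ for some substitution $\sigma_{\mathbf v}$. Fix a row $\mathbf v^0\in S$ and write $\sigma^0$ for its substitution.

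Call a column $j$ \emph{clean} if $u$ has an argument $\beta_j(u_j)$ and $\sigma^0$ maps all variables of $u_j$ to constants. If $j$ is not clean, then $\sigma^0$ maps some variable to a term that contains the tag of column $j$ and that of no other column. Hence at most $K$ columns are not clean.

Let $j=(i,\rho,w,e)$ be clean. Then $u_j\sigma_{\mathbf v}=c_{\mathbf v,j}$ for all $\mathbf v\in S$. By Lemma~\ref{lem:gadget}(b), the variables of $u_j$ lie at depth $3h$, so every $\sigma_{\mathbf v}$ maps them to constants. Let $C$ consist of the constants among the values of $\sigma^0$, together with $a_{1,v^0_1},\dots,a_{k,v^0_k}$. Thus $|C|\leq K+k$. We claim that
\begin{equation}\label{eq:values}
\sigma_{\mathbf v}(z)\in C\cup\{a_{i,v_i}\}\quad\text{for all }\mathbf v\in S\text{ and all variables }z\text{ of }u_j .
\end{equation}
Any other value would occur more often in $u_j\sigma_{\mathbf v}$ than in $u_j\sigma^0$. But it occurs equally often in $c_{\mathbf v,j}$ and $c_{\mathbf v^0,j}$, since $P_j$ and $Q_j$ have the same leaves. This proves \eqref{eq:values}.

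The \emph{type} of $\mathbf v\in S$ is the substitution $\sigma_{\mathbf v}$ with every value outside $C$ replaced by $\star$. There are at most $(K+k+1)^K$ types. Suppose that $\mathbf v$ and $\mathbf v'$ have the same type, and that $w=v_i(\rho)$ is adjacent to $v'_i(\rho)$ for some $i$ and $\rho$. One of the $K+1$ columns $j=(i,\rho,w,e)$ is clean. The constants $a=a_{i,v_i}$ and $a'=a_{i,v'_i}$ are distinct and lie outside $A_j$.

In $u_j$, replace each variable by its value in the common type, reading $\star$ as a single variable $z$. By \eqref{eq:values}, the resulting term $U(z)$ satisfies
\[
U(a)=Q_j(a),\qquad U(a')=P_j(a').
\]
Since $a$ does not occur in $P_j(a')$, it does not occur in $U$. Replacing $a$ with $z$ in the first equation therefore gives $U=Q_j$. Symmetrically, $U=P_j$. Thus $P_j(a)=Q_j(a)$, which contradicts Lemma~\ref{lem:gadget}(a).

Within one type, the vertices in each of the $kR$ coordinates therefore form an independent set. It follows that $|S|\leq(K+k+1)^Kp^{\zeta kR}=O(q^{\zeta k})$. There are $q^{k+1}$ records, and each has an origin by Lemma~\ref{lem:origin}. So the encoding has size $\Omega(q^{k+1-\zeta k})$.

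\emph{The gap.} The bounds in the two cases differ by a factor $\Omega(q^{k-2\zeta k-1/R})$. If $R$ is large enough and $\zeta$ small enough, this exceeds $N^{k/(k+3)-\varepsilon}$ for all large $p$. An algorithm as in the statement would thus distinguish the two cases.
\end{proof}

\section{Related Work}

Linear macros over ordered symbols are known as tree straight-line programs. The closest result to Theorem~\ref{thm:main} is that of \citet{jl}. For maximal arity $r$ and least weight $g$, their algorithm produces weight $O(rg+rg\log(N/(rg)))$, with a negative logarithm read as zero. It runs in linear time, whereas we only claim polynomial time. For unranked trees, \citet{gascon} study grammars that can also concatenate sequences of siblings, an operation that macros do not have. \citet{lmr} examine how much compression is gained by ignoring the order of siblings.

Several ingredients of our algorithms are borrowed. Skeletons come from the parameter reduction of \citet{lms}. Minimum spanning trees under Hamming distance were used to compress bit vectors by \citet{bk}. The string algorithm in the appendix is the recompression of \citet{jez}, as are the treatment of runs by differences and the idea of charging long runs to the growth of letters. That concatenation and splitting change such a parse only locally goes back to \citet{msu}. Our contribution is the comparison of a computable cut set with an unknown optimal encoding, and the resulting tour bound that is independent of arity.

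Copying macros are used in library learning \citep{stitch,babble} and in the compression of formal proofs \citep{wz}. \citet{hernandez} study the hardness of choosing a single best abstraction. The recursive step in Lemma~\ref{lem:gadget} is the standard disjunction gadget for isomorphism problems \citep[see][]{jkmt}. \citet{lmp} show that unordered isomorphism of compressed trees is tractable for linear grammars and PSPACE-hard with copying. Theorem~\ref{thm:hard} finds a similar divide for minimisation, with an uncompressed input. Reducing graph colouring to the completion of unspecified entries is a classical idea from state minimisation \citep{pfleeger}. Here the input is fully specified, and the unordered symbol provides the freedom.

\section{Conclusions and Outlook}

Linear parameters can be added to the macros of Kindermann et al., over all the alphabets of their framework, with the approximation ratio that is classical for strings. For any fixed number of parameters, allowing them to be copied makes a polynomial ratio unavoidable unless $\mathrm{P}=\mathrm{NP}$.

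We have not shown that the logarithmic ratio or the exponent $k/(k+3)$ is optimal. The hardness proof needs an alphabet and an arity that grow with the input, and it would be good to know whether both can be fixed. Our results are theoretical. How much the algorithms save on real ontologies, and whether engineers find the resulting macros meaningful, are questions for experiments.

\appendix
\section{Supplementary Material}\label{app:words}

We prove Lemma~\ref{lem:words}. We first describe the parsing procedure and show that its cost is stable under concatenation and splitting.

\subsection{Parsing and Its Cost}

A \emph{parsing} consists of $T$ steps that can be applied to any word. Each step divides the word into \emph{blocks} and replaces every block of length at least 2 with a new letter. Equal blocks in the same step get the same letter. In a \emph{run step}, two adjacent letters are in the same block exactly if they are equal. A \emph{pair step} has a partition of all letters into left and right letters, and adjacent letters $ab$ are in the same block exactly if $a$ is left and $b$ is right. In both cases, the presence of a block boundary depends only on the two letters next to it. The \emph{span} of a letter is the number of original letters that it stands for.

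Let $\RR(u)$ be the set of blocks of length at least 2, labelled with their steps, that arise in parsing $u$. We assign a cost to any finite set $\RR$ of such blocks. Each pair costs 1. For each run step and letter $a$, let $e_1<\dots<e_p$ be the lengths of the runs of $a$ from that step in $\RR$, and let $e_0=0$. These runs together cost
\[
\sum_{i=1}^p\bigl(1+\log(e_i-e_{i-1})\bigr).
\]
This bounds, up to a constant factor, the size of definitions for the new letters. Indeed, define the powers $a^{2^j}$ by doubling, up to the largest gap. Then define $a^{e_i}$ from $a^{e_{i-1}}$ and the binary representation of $e_i-e_{i-1}$.

Splitting a gap into $d_1+d_2$ changes the cost by $1+\log(d_1d_2/(d_1+d_2))$, which lies between $0$ and $1+\log\min(d_1,d_2)$. Adding a new largest length $e$ costs $1+\log(e-e_p)$. So $\cost$ is monotone under inclusion, and:
\begin{itemize}
\item[($*$)] Adding a run costs at most $1+\log d$ if its length is within $d\geq1$ of zero, or of a length already present for the same letter and step.
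\end{itemize}

\begin{lemma}[Concatenation and Splitting]\label{lem:local}
Let $u,v$ be non-empty words. If $\RR$ contains $\RR(u)\cup\RR(v)$, or contains $\RR(uv)$, then
\[
\cost\bigl(\RR\cup\RR(u)\cup\RR(v)\cup\RR(uv)\bigr)\leq\cost(\RR)+O(T+\log|uv|).
\]
\end{lemma}

\begin{proof}
We maintain factorisations $U\alpha$, $\beta Z$, and $U\mu Z$ of the current forms of $u$, $v$, and $uv$. Initially $\alpha$, $\beta$, and $\mu$ are empty.

In a step, let $P$ be the last block of $U$ and $Q$ the first block of $Z$, when these words are parsed on their own. We take $P$ or $Q$ to be empty if $U$ or $Z$ is. The other blocks of $U$ and $Z$ arise both for $uv$ and for $u$ or $v$, so they add no cost. Their letters form the new $U$ and $Z$. The new $\alpha$, $\beta$, and $\mu$ are obtained by parsing
\[
P\alpha,\qquad \beta Q,\qquad P\mu Q .
\]
It remains to pay for the blocks of these three words.

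Each letter of $\alpha$, $\beta$, or $\mu$ is an \emph{item}. So is each of the four displayed occurrences of $P$ and $Q$, if it is non-empty. Every block is a sequence of items. A block with $j$ items has \emph{excess} $j-1$. In one step, $|\alpha|+|\beta|+|\mu|$ increases by at most 4 minus the sum of the excesses. Hence the total excess over all steps is at most $4T$.

A block of length $j\geq2$ that contains neither $P$ nor $Q$ costs at most $1+\log j\leq2(j-1)$. Such blocks cost $O(T)$ in total. Each step has at most four other blocks. In a pair step, each of them costs at most 1.

Call a run step \emph{bridging} if $P$ and $Q$ are non-empty and $P\mu Q$ is a single run. In any other run step, the two runs containing $P$ have lengths $|P|+e$ and $|P|+e'$, where $e,e'$ are their excesses. One of them is in $\RR$ or has length 1. By ($*$), the other costs at most $1+e+e'$. The same applies to $Q$. These runs cost $O(T)$ in total.

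In a bridging step, write $P\mu Q=a^\ell$. Each of the three runs containing $P$ or $Q$ has length at most $\ell+e$, where $e$ is its excess. It therefore costs at most $1+\log\ell+e$. After this step, $\mu$ is one letter whose span is $\ell$ times that of $a$. From then on, $\mu$ always contains a letter of at least this span. In the next bridging step, all letters of $\mu$ equal the repeated letter, so the spans multiply again. The product of the values $\ell$ over all bridging steps is thus at most $|uv|$, and these steps cost $O(T+\log|uv|)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:words}}

\emph{The algorithm.} We try every $B\in\{1,\dots,n\}$ and keep the smallest result. Cut each $W_x$ into \emph{chunks} of length $B$, the last of which may be shorter. There are at most $|X|+n/B$ chunks. Parse all chunks with $T=2\lceil\log_{4/3}B\rceil$ steps, alternating run steps and pair steps.

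After a run step, adjacent letters are distinct. A random partition therefore joins each adjacent pair with probability $1/4$. By conditional expectations, we find in polynomial time a partition that joins at least a quarter of all adjacent pairs in the chunks. Letters that do not occur in the chunks are declared left.

After the last step, at most $n/B$ adjacent pairs remain. Define a word macro for each new letter as described above. The remaining letters of the chunks give the sequences for the words $W_x$. If $\RR_0$ is the set of blocks of length at least 2 arising from the chunks, then the total size is
\begin{equation}\label{eq:total}
O\bigl(|X|+n/B+\cost(\RR_0)\bigr).
\end{equation}

\emph{The analysis.} Consider $B=\lceil n/g\rceil$, for which $|X|+n/B=O(g)$. We claim that all chunks can be produced from single letters by $O(g)$ operations on words of length at most $2B$. An operation concatenates two available words or splits one into two, and words remain available once they have been produced.

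Let $\mathit{pre}(w)$ and $\mathit{suf}(w)$ be the prefix and the suffix of $w$ of length $\min(B,|w|)$. Go through the concatenations $w=w'w''$ of Lemma~\ref{lem:spines}(c) in order. For each, produce
\begin{itemize}
\item $\mathit{pre}(w)$, by splitting $\mathit{pre}(w')\,\mathit{pre}(w'')$,
\item $\mathit{suf}(w)$, by splitting $\mathit{suf}(w')\,\mathit{suf}(w'')$, and
\item the \emph{junction} $\mathit{suf}(w')\,\mathit{pre}(w'')$.
\end{itemize}
This takes at most five operations per concatenation. A factor of some $w_y$ with length between 2 and $B$ has an occurrence across the boundary of one of the concatenations. It is therefore a factor of a junction, and two splits produce it. By Lemma~\ref{lem:compare}(a), the chunks consist of $O(g)$ such factors and single letters in total. Concatenating these proves the claim.

Single letters give rise to no blocks. Starting from the empty set, apply Lemma~\ref{lem:local} to each operation, with the parsing that the algorithm has chosen. We obtain a superset of $\RR_0$ of cost $O(g(T+\log 2B))=O(g\log 2B)$. By monotonicity, this also bounds $\cost(\RR_0)$. Hence \eqref{eq:total} is $O(g\log(2+n/g))$. \qed

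\end{document}
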